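\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{alg}{Algorithm}

\title[Horizon lengths under interval-wise energy constraints]{The Horizon Needed by Step-Wise Receding Horizon Control under Interval-Wise Energy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arvelo and Martins stabilize $\beta$-stabilizable systems whose input energy is limited on every other interval of $N$ steps. They use a horizon of length $2N$ that recedes once per interval, together with a contractive terminal constraint. We determine the price of giving up either ingredient, in the worst case over globally $\beta$-stabilizable nonlinear plants, when $\beta$ is fixed and the cost constant $\sigma$ is proportional to $N$. Without terminal ingredients, the shortest interval-wise horizon that guarantees a cost bound is $(K+o(1))N^2\ln N$, with $K$ explicit. For a step-wise horizon it is $(2K+o(1))N^2\ln N$. The latter lower bound persists under any prescribed positive energy allocation, any terminal cost with a prescribed quadratic bound, and any prescribed contraction of the final state relative to the initial one. Without the energy constraint, a horizon of order $N\ln N$ is known to suffice. The lower bounds are proved with smooth plants that have two states and one input.
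\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper asks how far ahead a receding horizon control (RHC) algorithm must look when the plant is subject to interval-wise total energy constraints (ITEC). Time is divided into intervals of $N$ steps, and on every other interval the input has a fixed energy budget. The model was proposed by Arvelo and Martins \cite{AM} with solar-powered systems in mind, so we call the constrained intervals \emph{nights} and the others \emph{days}.

The strategy of \cite{AM} departs from traditional RHC in two ways. Its horizon recedes by $N$ steps at a time, and its final state must satisfy a contractive constraint. The plant is assumed to be $\beta$-stabilizable: at a cost of at most $\sigma\|x\|^2$, the squared norm of the state can be multiplied by at most $\beta$ over a day, and kept from growing over a night. A horizon of $2N$ steps then gives a total cost of at most $\frac{1+\beta}{1-\beta}\sigma\|x(0)\|^2$. It is argued informally in \cite{AM} that a horizon receding at every step is ill suited to the ITEC. This leaves open whether a moderately longer horizon would make either departure unnecessary.

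We show that it would not. We fix $\beta$ and take $\sigma=sN$, which is the scaling of a plant whose state changes by a bounded factor over an interval. If the horizon recedes by $d$ steps every $d$ steps, where $d$ divides $N$, and no terminal ingredients are used, then the shortest horizon that guarantees a cost bound for all globally $\beta$-stabilizable plants is
\begin{equation}\label{K}
(K+o(1))\,N^2\ln\frac{N^2}{d},\qquad
K=\frac{4s(1+\beta)}{(1-\beta)\bigl(2+(1+\beta)e^{1/s}\bigr)}.
\end{equation}
For $d=1$ the lower bound also holds with terminal costs and contractive terminal constraints, provided they obey the plant-independent bound (\ref{term}) below. Thus the constraint that makes $2N$ steps enough for an interval-wise horizon gains nothing, to leading order, at the end of a step-wise horizon. Two further results treat other possible remedies. For horizons of at least $2N$ steps, a prescribed rule that withholds energy from a partially covered night has no cost bound at all. Imposing contraction at every interval boundary inside the horizon does give a cost bound, whose order we determine. Our examples are nonlinear and depend on the horizon; we prove no lower bound for linear plants.

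Contractive constraints go back to \cite{YP,KM}; see \cite{NGGW} for a recent multi-step version. Horizon estimates without terminal constraints were developed in \cite{TMT,G,GPSW} and extended to detectable costs and general terminal costs in \cite{KZG}. The closest works are those of Gr\"une \cite{G} and of Gr\"une, Pannek, Seehafer and Worthmann \cite{GPSW}. They show that if the optimal cost from every state is at most $\gamma$ times the stage cost, then a horizon of about $\gamma\ln\gamma$ steps is stabilizing. The underlying criterion is tight \cite[Theorem 5.3]{G}, and the logarithm can be removed by applying a suitable number of inputs between optimizations \cite{GPSW}. Without the ITEC our plants have $\gamma=O(N)$, so $O(N\ln N)$ steps suffice. With the ITEC the hypothesis of these results fails during the night, and (\ref{K}) shows that their conclusion fails by a factor of order $N$. We borrow two ideas from \cite{G,GPSW}: comparing a trajectory with stabilizing controls restarted along it, and building a worst-case plant from prescribed sequences of stage costs.

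Section \ref{secprob} states the problem. Section \ref{secbeta} derives the cost estimates that survive under the ITEC. Section \ref{secmain} contains the main theorem, Section \ref{secrem} the two further results, and Section \ref{seccon} the conclusion. The appendix proves the lemma that turns weighted graphs into smooth plants.

\section{PROBLEM STATEMENT}\label{secprob}

Consider a plant
\[
x(k+1)=\phi(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathcal U\subset\mathbb R^m,
\]
where $\phi$ is continuous, $\phi(0,0)=0$, and $\mathcal U$ is closed and contains $0$. A finite or infinite input sequence is \emph{admissible} if it respects the ITEC
\begin{equation}\label{itec}
\sum_{k=(2p-1)N}^{2pN-1}\|u(k)\|^2\le 1,\qquad p=1,2,\dots
\end{equation}
Any other positive budget reduces to this one when $x$ and $u$ are scaled by a common factor. The cost of a trajectory is the sum, over $j\ge1$, of
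\[
\ell(j)=\|x(j)\|^2+\|u(j-1)\|^2 .
\]

The \emph{phase} of a time is its residue modulo $2N$. Phase $0$ is \emph{dawn}, phase $N$ is \emph{dusk}, and phases $N+1,\dots,2N-1$ are \emph{dark}. A horizon that ends at a dark time covers only part of a night, and the controller must decide how much of the budget that part may use. The traditional scheme discussed in \cite{AM} allocates it in proportion to the number of steps covered. We seek the horizons for which such schemes have a cost bound that is uniform over the plants defined next.

\section{$\beta$-STABILIZABILITY}\label{secbeta}

We use the global form of the hypothesis of \cite{AM}.

\begin{mydef}\label{defbeta}
Let $0<\beta<1$ and $\sigma\ge1$. A plant is \emph{$\beta$-stabilizable} if every state $x\in\mathbb R^n$ has two sequences of $N$ inputs in $\mathcal U$, each of cost at most $\sigma\|x\|^2$, with the following properties. The \emph{day sequence} ends at a state of squared norm at most $\beta\|x\|^2$. The \emph{night sequence} has energy at most $1$ and ends at a state of squared norm at most $\|x\|^2$.
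\end{mydef}

Given an admissible trajectory up to time $k$, let $V(k)$ be the infimum of $\sum_{j>k}\ell(j)$ over its admissible infinite continuations. Put
\[
a=\frac{1+\beta}{1-\beta}\,\sigma,\qquad b=\frac{2\sigma}{1-\beta},\qquad q=1+\frac1\sigma,\qquad
\rho=\frac{a}{a+1}\cdot\frac{b}{b+q^{N-1}} .
\]
Alternating day and night sequences shows that $V(k)\le a\|x(k)\|^2$ at dawn and $V(k)\le b\|x(k)\|^2$ at dusk. At dark times no such bound is available, since part of the budget may have been spent.

\begin{lem}\label{tail}
For a $\beta$-stabilizable plant and an integer $M\ge1$, the value $V(k)$ is finite, and every admissible continuation of at least $2NM$ steps from time $k$ costs at least $(1-\rho^M)V(k)$.
\end{lem}

\begin{proof}
Applying zero inputs until the next dawn shows that $V(k)$ is finite. Along any admissible continuation put $T_j=V(k)-\sum_{i=k+1}^j\ell(i)$. Then $T_j\le T_{j-1}$ and $T_j\le V(j)$. If $V(j)\le f\|x(j)\|^2$, it follows that $T_j\le f\ell(j)=f(T_{j-1}-T_j)$, that is,
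\begin{equation}\label{restart}
T_j\le\frac{f}{1+f}\,T_{j-1}.
\end{equation}

Let $f_0=b$ and $f_i=\sigma(b+q^{i-1})/q^{i-1}$ for $1\le i<N$. Since $1+1/f_i=(b+q^i)/(b+q^{i-1})$ for $i\geq 1$, we have
\[
\pi_i:=\prod_{l=0}^{i-1}\frac{f_l}{1+f_l}=\frac{b}{b+q^{i-1}},\qquad 1\le i\le N.
\]
We claim that $V\le f_i\|x\|^2$ at $i$ steps before dusk, for $0\le i<N$. The case $i=0$ is known. For $i\ge1$, apply the first $i$ inputs of a day sequence. They are admissible and cost at most $\sigma\|x\|^2$. By induction and (\ref{restart}), $V-\sigma\|x\|^2\le\pi_iV$. As $f_i=\sigma/(1-\pi_i)$, the claim follows.

Over any $2N$ consecutive times, the factors in (\ref{restart}) at phases $0,\dots,N$ multiply to $\pi_Na/(a+1)=\rho$. Hence $T_{k+2NM}\le\rho^MV(k)$.
\end{proof}

For $\sigma=sN$, the constants $f_i$ with $i\ge1$ have order $N^2$, although $a$ and $b$ have order $N$. With $K$ as in (\ref{K}),
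\begin{equation}\label{rate}
N\ln\frac1\rho\;\longrightarrow\;\frac{1-\beta}{s}\Bigl(\frac1{1+\beta}+\frac{e^{1/s}}2\Bigr)=\frac2K .
\end{equation}
The estimate therefore improves by a fraction of order $1/N$ per period. Without the ITEC it would do so per step. Our examples show that this slow rate really occurs.

\section{HORIZON BOUNDS}\label{secmain}

We study the following family of strategies.

\begin{alg}\label{algo}
Fix a divisor $d$ of $N$, a positive multiple $H$ of $d$, and allocations $c_k\in(0,1]$. At each time $k$:
\begin{enumerate}
\item Let the horizon end at $e(k)=d\lfloor k/d\rfloor+H$.
\item Minimize $\sum_{j=k+1}^{e(k)}\ell(j)+\psi_k(x(e(k)))$ over the admissible continuations of the past inputs. If $e(k)$ is dark, require also that the past and planned inputs of that night have total energy at most $c_k$.
\item Apply the first input of a minimizer.
\end{enumerate}
The terminal ingredient $\psi_k:\mathbb R^n\to[0,\infty]$ may depend on the plant and on the past, but must satisfy
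\begin{equation}\label{term}
\psi_k(x)\le\omega_k\|x\|^2\quad\text{whenever}\quad\|x\|^2\le\delta_k\|x(0)\|^2 .
\end{equation}
The numbers $c_k$, $\omega_k<\infty$ and $\delta_k>0$ may depend on $k,N,\sigma,\beta,d,H$, but not on the plant or on $x(0)$.
\end{alg}

Traditional RHC has $d=1$, and the horizon of \cite{AM} has $d=N$ and $H=2N$. Condition (\ref{term}) allows arbitrarily large quadratic terminal weights, as well as any contractive constraint $\|x(e(k))\|^2\le\delta_k\|x(0)\|^2$.

Let $\Gamma$ be the supremum of $\sum_{j\ge1}\ell(j)/\|x(0)\|^2$ over all $\beta$-stabilizable plants with the given $N$ and $\sigma$, all $x(0)\ne0$, and all runs of the algorithm. A run has infinite cost if one of its problems has no minimizer of finite value. Our main result locates the horizon at which $\Gamma$ becomes finite.

\begin{thm}\label{main}
Fix $s>0$ and $\beta,\varepsilon\in(0,1)$, and let $\sigma=sN$. For all sufficiently large $N$, the following hold for all $d$ and $H$ as in Algorithm \ref{algo}.
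\begin{enumerate}
\item[(a)] Let $H\le(1-\varepsilon)KN^2\ln(N^2/d)$, and suppose that $d=1$ or that all $\psi_k$ vanish. Then $\Gamma=\infty$, even among $C^\infty$ plants with $n=2$ and $\mathcal U=[-2,2]$. If all $\psi_k$ vanish and $\inf_kc_k>0$, then one such plant has a run that does not converge to the origin.
\item[(b)] Let $H\ge(1+\varepsilon)KN^2\ln(N^2/d)$, let all $\psi_k$ vanish, and let all $c_k=1$. Then $\Gamma\le(1+\varepsilon)\frac{1+\beta}{1-\beta}\sigma$.
\end{enumerate}
\end{thm}

For example, $s=1$ and $\beta=0.8$ give $K\approx5.2$. We prove (a) by designing a weighted graph on which the optimizer keeps postponing convergence. Throughout, $N\ge4$.

\begin{mydef}
A \emph{network} is a finite directed graph with node weights $\lambda(v)\ge0$. It has a node $o$ of weight zero whose only outgoing edge is a loop. Every other node has a phase, and every edge either leads to $o$ or increases the phase by one modulo $2N$. The \emph{weight of a path} is the sum of the weights of its nodes, excluding the starting one. We require:
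\begin{enumerate}
\item[(D)] Each node $v$ of phase $0,\dots,N-1$ starts a path of $N$ edges whose weight is less than $\sigma\lambda(v)$ and whose last node has weight less than $\beta\lambda(v)$.
\item[(N)] Each dusk node $v$ starts a path of $N$ edges whose weight is less than $\sigma\lambda(v)$ and whose last node has weight less than $\lambda(v)$.
\end{enumerate}
Nothing is required of dark nodes, which may even be dead ends.
\end{mydef}

The next lemma is where the ITEC is used. It gives each dark node a cheap way to the origin, as Definition \ref{defbeta} demands, but the remaining budget never suffices to take it.

\begin{lem}\label{real}
Fix a network and $c\in(0,1/4]$. For all large $R$ there is a $\beta$-stabilizable $C^\infty$ plant with state $(z,w)\in\mathbb R^2$ and $\mathcal U=[-2,2]$, together with numbers $z_v$, such that:
\begin{enumerate}
\item[(i)] $z_v^2=R\lambda(v)+o(R)$, $z_o=0$, and $z_v$ does not depend on $R$ if $\lambda(v)=0$.
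\item[(ii)] For each edge $v\to v'$, some input with $u^2\le c/N$ takes every state $(z_v,w)$ to $(z_{v'},0)$.
\item[(iii)] Suppose an admissible trajectory starts at time $0$ from $(z_v,0)$, where $v$ is a dawn node, and $w(j)\neq R$ for $j\le t$. Then $z(0),\dots,z(t)$ are the values along a path from $v$, and $u(j)^2\le c/N$ for $j<t$.
\end{enumerate}
One edge from a dusk node to $o$ may optionally be declared \emph{heavy}. For that edge, the bound $u^2\le c/N$ in (ii) and (iii) is replaced by $u^2>1-2c$.
\end{lem}

\begin{proof}
See the appendix.
\end{proof}

In the situation of (iii) we say that the trajectory \emph{follows the network} up to time $t$. A path from its current node is \emph{complete} if it has $e(t)-t$ edges.

\begin{lem}\label{force}
Suppose that no edge is heavy, that $c\le c_t$, and that the closed loop has followed the network up to time $t$. Let $P$ be a complete path that is strictly lighter than all complete paths with a different first edge. Suppose that $\psi_t$ vanishes or that $P$ ends at a node of weight zero. Then, for large $R$, every minimizer at time $t$ follows the network and starts with the first edge of $P$. The required size of $R$ depends only on the network, $c$, $H$, $\omega_t$ and $\delta_t$.
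\end{lem}

\begin{proof}
By (ii), $P$ gives a plan. This plan is feasible, because all past and planned inputs satisfy $u^2\le c/N$. By (i) and (\ref{term}) its terminal cost is $O(1)$, since $\|x(0)\|\to\infty$ as $R\to\infty$. Its value is therefore $R$ times the weight of $P$, plus $o(R)$. A plan that reaches $w=R$ costs at least $R^2$. By (iii), any other plan follows a complete path, and costs at least $R$ times its weight, minus $o(R)$. Only finitely many paths have to be compared.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Fix $\zeta\in[1/2,1)$ and an integer $J\ge1$. They will be chosen in Step 2, independently of $N$. Put
\[
S=\zeta\sigma,\qquad \hat q=1+1/S,\qquad\theta=\hat q^{\,N-1}.
\]
Then $\theta\le\hat q^{\,N}\le e^{2/s}$, and we take $N$ so large that $\theta\le S$.

\smallskip
\emph{Step 1: building blocks.}
A \emph{ramp to $y$} is a chain of nodes whose last node has weight $y$, and whose node $i\geq1$ steps before the last has weight $y\hat q^{\,i-1}/S$. Summing a geometric series shows that a ramp of $j$ nodes has total weight $y\hat q^{\,j-1}$. Hence the nodes that follow any non-final node of a ramp weigh, together, exactly $S$ times as much as that node. An \emph{alley} is a chain of dark nodes of weight zero that leaves a dusk node and stops at a dead end.

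A \emph{fast day} from a dawn node of weight $\lambda$ is a ramp of $N$ nodes to $\zeta\beta\lambda$, with its first weight increased so that the total is $S\lambda$. An alley of $N-1$ nodes is attached to its dusk node. The dawn node satisfies (D) along the ramp. The nodes of phases $1,\dots,N-1$ satisfy (D) along the ramp and then the alley.

A \emph{fast night} from a dusk node of weight $\lambda$ is a chain of $N$ nodes with weights $(S-\zeta)\lambda,0,\dots,0,\zeta\lambda$. It gives (N) for the dusk node.

An \emph{exit} from a dawn node consists of $J$ pairs of a fast day and a fast night, followed by an edge to $o$. An exit from a dusk node is a fast night followed by an exit from the dawn node reached. If the starting node has weight $\lambda$, these exits weigh $A\lambda$ and $B\lambda$ respectively, where
\[
A=S(1+\zeta\beta)\sum_{i=0}^{J-1}(\zeta^2\beta)^i,\qquad B=S+\zeta A .
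\]
The ratios $A/a$ and $B/b$ do not depend on $N$, and they tend to $1$ as $\zeta\to1$ and $J\to\infty$.

A \emph{trap} from a dawn node of weight $\lambda$ is a ramp of $N+1$ nodes to
\begin{equation}\label{spike}
y=\zeta\beta S\lambda\,\hat q^{-N},
\end{equation}
followed by an edge to $o$. The last node of this ramp, one step after dusk, is the \emph{spike}. A nonempty alley, whose length we specify later, is attached to the dusk node. The trap has total weight $\zeta\beta S\lambda$, and its dusk node has weight $y/S<\beta\lambda$, so the dawn node satisfies (D). The node of phase $1$ satisfies (D) by ending in the alley. The nodes of phases $2,\dots,N$ satisfy (D) or (N) by passing through the spike to $o$.

A \emph{final exit} from a dawn node of weight $\lambda$ is an exit whose last edge is replaced by a trap. This has weight at least $A\lambda$. We scale all its weights, except that of the starting node, by a common factor so that the total becomes $\zeta A\lambda$. The factor is less than $1$, so (D) and (N) are preserved. The spike carries the fraction
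\[
\mu=\frac{\zeta\beta S(\zeta^2\beta)^J\hat q^{-N}}{A+\zeta\beta S(\zeta^2\beta)^J}
\]
of the total, and $\mu$ is bounded away from zero as $N\to\infty$.

\smallskip
\emph{Step 2: a slowly decaying sequence.}
Put
\[
\hat\rho=\frac{\zeta A}{\zeta A+1}\cdot\frac{\zeta B}{\zeta B+\theta}.
\]
Define $\lambda_0(t)$ for $t\in\mathbb Z$ as follows. On $1\le t\le N$ it is a ramp to $1/(\zeta B+\theta)$. On $N<t<2N$ it is zero. Finally, $\lambda_0(2N)=\hat\rho/(\zeta A)$ and $\lambda_0(t+2N)=\hat\rho\,\lambda_0(t)$. The values at $t=1,\dots,2N$ sum to $1-\hat\rho$. Hence $W(t)=\sum_{j>t}\lambda_0(j)$ satisfies $W(0)=1$ and $W(t+2N)=\hat\rho\,W(t)$, and also
\begin{equation}\label{tight}
W(t)=\zeta A\lambda_0(t)\ \text{ at dawn},\qquad W(t)=\zeta B\lambda_0(t)\ \text{ at dusk}.
\end{equation}
As in (\ref{rate}), $N\ln(1/\hat\rho)$ has a limit as $N\to\infty$, and this limit tends to $2/K$ as $\zeta\to1$ and $J\to\infty$. Choose $\zeta$ and $J$ so that, for all large $N$,
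\begin{equation}\label{hatrate}
N\ln(1/\hat\rho)\le(1+\varepsilon)\,2/K .
\end{equation}

\smallskip
\emph{Step 3: the network for $H\ge(2J+6)N$.}
Call $k\in d\mathbb Z$ a \emph{switching time} if $k+H+d-1$ is dark. Each period contains $r$ switching times, where $r=N-1$ if $d=1$ and $r=N/d$ otherwise. For such $k$, the time $e(k)=k+H$ has phase in $[N,2N-d]$. Let $\tau_k$ be the dawn that lies $J$ periods before the last dawn preceding $e(k)$. Then
\begin{equation}\label{tau}
k+4N\le\tau_k\le k+H-2N .
\end{equation}
Choose numbers $m_k>0$ such that $m_{k'}=\hat\rho^{-1/r}m_k$ for consecutive switching times $k<k'$.

\emph{Lane $k$} is a chain with one node of weight $m_k\lambda_0(t)$ for each time $k<t\le\tau_k$. Attach an exit to each of its dawn and dusk nodes before $\tau_k$. At $\tau_k$ attach a final exit, and let the alley of its trap have its last node at time $e(k)+d-1$. For consecutive switching times $k<k'$, add a \emph{switching edge} from the node of lane $k$ at time $k'$ to the first node of lane $k'$.

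The dawn and dusk nodes of a lane satisfy (D) and (N) through their exits. Its nodes of phases $1,\dots,N-1$ satisfy (D) along the lane itself. The whole weighted graph is invariant under a time shift by $2N$. Identifying nodes that differ by such shifts gives a finite network. Its paths lift uniquely to the original graph, so we keep the original notation.

We record two facts about lane $k$. First, by (\ref{tight}), an ordinary exit at time $t$ weighs $m_kW(t)/\zeta$, while the final exit weighs $m_kW(\tau_k)$. Second, all ordinary exits reach $o$ by time $\tau_k+2NJ+1\le e(k)$, and all alleys except that of the trap stop before time $\tau_k+2NJ$.

\smallskip
\emph{Step 4: the closed loop takes every switching edge.}
Let $k<k'$ be consecutive switching times, and suppose the closed loop is on lane $k$ at a time $t$ with $k<t\le k'$. We exhibit a path $P$ as in Lemma \ref{force}.

If $t<k'$, the only alternative to the lane edge is an exit, available when $t$ is a dawn or a dusk. The only complete path through that exit weighs $m_kW(t)/\zeta$. By (\ref{tau}) one may instead take the exit one period later. This path ends at $o$ and weighs
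\[
m_k\bigl(W(t)-W(t+2N)+W(t+2N)/\zeta\bigr)<m_kW(t)/\zeta .
\]
At the other phases there is a single outgoing edge, and any later ordinary exit provides $P$.

If $t=k'$, then $e(k')\ge e(k)+d$. The alley in the trap of lane $k$ is now too short to contain the end of a complete path, and the spike lies within the horizon. Every complete path that avoids the switching edge thus contains all the weight of an ordinary exit or of the final exit, and weighs at least $m_kW(k')$. Let $P$ take the switching edge, follow lane $k'$ and its final exit, and choose the alley of the trap, stopping at time $e(k')$. This path omits only the spike, and for $d=1$ it ends at a node of weight zero. By (\ref{tau}), its weight is
\[
m_{k'}\bigl(W(k')-\mu W(\tau_{k'})\bigr)\le m_kW(k')\,\hat\rho^{-1/r}\bigl(1-\mu\hat\rho^{H/(2N)}\bigr).
\]
Since $1-\xi\le e^{-\xi}$, this is less than $m_kW(k')$ provided that
\begin{equation}\label{cond}
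\mu\,\hat\rho^{H/(2N)}>\frac1r\ln\frac1{\hat\rho}.
\end{equation}
By (\ref{hatrate}) and the bound on $H$, the left side is at least $\mu(d/N^2)^{1-\varepsilon^2}$. The right side is $O(d/N^2)$. As $d/N^2\le1/N$, condition (\ref{cond}) holds for all large $N$, uniformly in $d$ and $H$.

Start at time $0$ on the lane $k$ for which $k<0\le k'$. Given an integer $T$, choose $c\le\min_{t<2NT}c_t$ and then $R$ large. By Lemma \ref{force}, a run whose problems have minimizers returns to its initial node at each of the first $T$ dawns after time $0$. It costs at least $T\|x(0)\|^2$, so $\Gamma=\infty$. If all $\psi_k$ vanish and $\inf_k c_k>0$, then minimizers exist and one choice of $c$ and $R$ works for all times. The run then returns to its initial node at every dawn.

\smallskip
\emph{Step 5: the network for $H<(2J+6)N$.}
Choose a phase $p\notin\{N-1,2N-1\}$. If $d=1$, choose it so that $p+H$ is dark, which is possible because there are at least three dark phases. Take a cycle formed by a dawn node of weight $1$, a ramp of $N$ nodes to $y$, and $N-1$ nodes of weight zero. Here $y=2$ if $p<N$, and $y=\beta/2$ otherwise. From the node of phase $p$ add a branch through one node of weight $\beta\sigma/4$ to $o$.

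For large $N$ this is a network. The branch gives (D) at dawn if $p<N$, and (N) at dusk if $p\ge N$. The other nodes of the cycle satisfy their conditions along the cycle. A complete path along the cycle weighs at most $(J+4)(1+2\theta)$, which is less than $\beta\sigma/4$ for large $N$. By Lemma \ref{force}, the closed loop stays on the cycle at phase $p$. At the other phases only one edge is available. Thus, during $T$ periods and for large $R$, a run stays on the cycle, or pays $R^2$, or meets a problem without a minimizer. Since $\|x(0)\|^2=R+o(R)$, we get $\Gamma=\infty$. If all $\psi_k$ vanish and $\inf_kc_k>0$, then Lemma \ref{force} applies at all times, and the run stays on the cycle forever.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Every problem is feasible because $0\in\mathcal U$. It has a minimizer because its feasible set is closed and its cost is continuous and coercive. Put
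\[
M=\Bigl\lfloor\frac{H-d}{2N}\Bigr\rfloor,\qquad\Delta=\frac{2N}{d}(a+1)\rho^M .
\]
By (\ref{rate}), $\Delta=O\bigl((N^2/d)^{-\varepsilon/2}\bigr)$, which tends to zero uniformly in $d$ and $H$.

Let $V(k)$ refer to the closed loop, and let $k$ be a multiple of $d$. The plan chosen at time $k$ costs at most $V(k)$. During the next $d-1$ steps the end of the horizon is fixed, so the tail of each plan remains feasible. At time $k+d$, the unused part of the latest plan has $H-d$ steps, and by Lemma \ref{tail} it costs at least $(1-\rho^M)V(k+d)$. Hence
\[
(1-\rho^M)\Bigl(\sum_{j=k+1}^{k+d}\ell(j)+V(k+d)\Bigr)\le V(k).
\]
Let $t$ be a dawn and put $G=\sum_{j=t+1}^{t+2N}\ell(j)$. Applying this estimate $2N/d$ times and using Bernoulli's inequality gives
\[
\Bigl(1-\frac{\Delta}{a+1}\Bigr)\bigl(G+V(t+2N)\bigr)\le V(t).
\]
Since $V(t+2N)\le a\|x(t+2N)\|^2\le aG$, we obtain $(1-\Delta)G\le V(t)-V(t+2N)$. Summing over all periods bounds the total cost by $V(0)/(1-\Delta)\le a\|x(0)\|^2/(1-\Delta)$.
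\end{proof}

\section{TWO OTHER REMEDIES}\label{secrem}

In this section $s$ and $\beta$ are fixed, $\sigma=sN$, and $N$ is sufficiently large. We keep the notation of Step 1, now with $\zeta\in[1/2,1)$ arbitrary. Both examples use the \emph{contracting chain}. It starts at time $0$ with weight $1$. Each of its dawn nodes, of weight $\lambda$, is followed by a ramp of $N$ nodes to $\zeta\beta\lambda$, then by $N-1$ nodes of weight zero, and then by a dawn node of weight $\zeta^2\beta\lambda$. Conditions (D) and (N) hold along the chain itself.

Theorem \ref{main}(b) grants the whole budget to a partially covered night. We first show that this is necessary. In particular, no increase of the horizon repairs proportional allocation.

\begin{thm}\label{alloc}
If $H\ge2N$ and $c_k<1$ at some time $k$ for which $e(k)$ is dark, then $\Gamma=\infty$.
\end{thm}

\begin{proof}
Let $D$ be the last dusk before $e(k)$, so that $D\ge k+2$. Take the contracting chain up to time $D$, followed by a heavy edge to $o$. From its node at time $k$ add a branch through one node of weight $\Lambda>0$ to $o$. Apply Lemma \ref{real} with $c\le\min\{c_k,(1-c_k)/2\}$.

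A run of cost less than $R^2$ follows the chain up to time $k$. At that time the heavy edge exceeds the allocation, so a plan that does not take the branch reaches $w=R$ and costs at least $R^2$. The branch ends at the origin and costs $\Lambda R+o(R)$. For large $R$ it is taken. Hence $\Gamma\ge\Lambda$, and $\Lambda$ is arbitrary.
\end{proof}

The second remedy keeps the contractive constraints of \cite{AM} in force after the end of the horizon has moved past them.

\begin{thm}\label{inner}
In Algorithm \ref{algo}, let $H\ge3N$, let all $\psi_k$ vanish, and let all $c_k=1$. At time $k$ add the constraints
\begin{equation}\label{contr}
\|x(t)\|^2\le\beta^{\lceil t/(2N)\rceil}\|x(0)\|^2\qquad\text{for } t\in N\mathbb Z,\ k<t\le e(k).
\end{equation}
Then $\Gamma$ lies between two positive multiples, depending only on $s$ and $\beta$, of
\[
\sigma\Bigl(1+\frac Nd\,\beta^{H/(2N)}\Bigr).
\]
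\end{thm}

\begin{proof}
For the upper bound, call $\sigma\beta^{\lceil t/(2N)\rceil}\|x(0)\|^2$ the charge of the boundary $t\in N\mathbb Z$, $t\geq0$. The charges sum to $a\|x(0)\|^2$. At time $0$, alternating day and night sequences gives a feasible plan that costs at most the sum of the charges of the boundaries $t<H$. While the end of the horizon is fixed, the tail of each plan remains feasible. When it moves from $e$ to $e+d$, keep the old plan up to $t=N\lfloor e/N\rfloor$ and continue with a day or night sequence, as appropriate. This plan is feasible, and it adds at most the charge of $t$.

Each boundary is charged at most $N/d$ times in all, and only once if $t\le H-N$. Therefore
\[
\Gamma\le a+\Bigl(\frac Nd-1\Bigr)\sum_{t\in N\mathbb Z,\ t>H-N}\sigma\beta^{\lceil t/(2N)\rceil},
\]
which gives the upper bound. For $d=N$ this is the argument, and the bound, of \cite{AM}.

For the lower bound, a chain with weights $1$ and $\sigma/2$ followed by $o$ gives $\Gamma\ge\sigma/2$. We may therefore assume $N/d\ge6$. Let $D$ be the first dusk with $D\ge H$, and put $k_i=D-H+id$ for $1\le i<N/d$. For each $i$ take a copy of the contracting chain up to time $D-N$, followed by a trap whose alley has its last node at time $e(k_i)+d-1$. All spikes have the same weight $y$. Copy $1$ starts at time $0$. For $i\ge2$, keep only the part of copy $i$ from time $k_i+1$ on, and enter it by an edge from the node of copy $i-1$ at time $k_i$. Add $y/2$ to the weight of its first node, unless $k_i+1$ is a multiple of $N$. This exception occurs at most once.

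Conditions (D) and (N) hold within each copy. The weights along every path from the initial node satisfy the inequalities (\ref{contr}) strictly, so the proof of Lemma \ref{force} still applies. At time $k_i$, a complete path that stays in copy $i-1$ must contain the spike. Moving to copy $i$ avoids the spike and adds at most $y/2$. The closed loop thus moves at every $k_i$ with $i\ge2$, and
\[
\Gamma\ge(N/d-3)\,y/2 .
\]
By (\ref{spike}), $y=\zeta\beta S\hat q^{-N}(\zeta^2\beta)^{(D-N)/(2N)}$. Since $D<H+2N$, its limit as $\zeta\to1$ is at least $\sigma e^{-1/s}\beta^{3/2}\beta^{H/(2N)}$.
\end{proof}

With the constraints (\ref{contr}), a step-wise horizon $H\ge3N$ is therefore stabilizing. For $H=3N$, however, its worst-case cost exceeds the bound of \cite{AM} by a factor of order $N$. That factor stays bounded exactly when $H\ge 2N\ln N/\ln(1/\beta)-O(N)$.

\section{CONCLUSION}\label{seccon}

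For $\sigma$ proportional to $N$, the short horizon of \cite{AM} depends on both of its ingredients. Removing the contractive constraint raises the worst-case horizon to $(K+o(1))N^2\ln N$. Keeping that constraint at the end of a horizon that recedes at every step requires, asymptotically, at least twice as much. Keeping it at all interval boundaries restores stability, and a step-wise horizon of order $N\ln N$ then recovers the cost bound up to a constant. Our plants are smooth, but their derivatives are not bounded uniformly in $N$ and $H$. The corresponding thresholds for linear plants, or under a uniform Lipschitz bound, are not settled here.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{real}]
Number the nodes by distinct integers $i(v)\ge0$ with $i(o)=0$, and put
\[
z_v=\sqrt{R\lambda(v)}+3i(v),\qquad I_v=[z_v-1,z_v+1].
\]
This gives (i). For large $R$ the intervals $I_v$ are pairwise disjoint. Let $\Omega$ be the complement in $\mathbb R$ of the union of their interiors.

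\smallskip
\emph{Labels.}
Give the loop at $o$ the label $0$, and the heavy edge, if there is one, the label $\sqrt{1-c}$. Label the other edges by distinct positive multiples of a number $\eta>0$, chosen so that these labels are at most $\frac12\sqrt{c/N}$. Add auxiliary edges to $o$, called \emph{shortcuts}: one with label $1$ from each dark node, and one with label $2$ from each dusk node. Choose $\nu\in(0,\eta/2)$ so small that
\begin{equation}\label{block}
(1-\nu)^2+(\eta-\nu)^2>1,\qquad(\sqrt{1-c}-\nu)^2>1-2c .
\end{equation}
Two labels at the same node differ by more than $2\nu$, and every label differs from $1/2$ by more than $\nu$.

\smallskip
\emph{The plant.}
A $C^\infty$ function on $\mathbb R^2$ can be given prescribed constant values on finitely many pairwise disjoint closed sets. We may therefore choose $C^\infty$ functions $g$ and $h$ such that:
\begin{enumerate}
\item for each edge or shortcut $v\to v'$ with label $l$, we have $g=z_{v'}$ on $I_v\times[l-\nu,l+\nu]$ and $h=0$ on $I_v\times\{l\}$;
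\item $g=h=0$ on $\Omega\times\{1/2\}$;
\item $h(z_v,u)=1$ if $u$ is at distance at least $\nu$ from all labels leaving $v$.
\end{enumerate}
Define
\[
\phi\bigl((z,w),u\bigr)=\bigl(g(z,u),\,R\,h(z,u)\bigr).
\]
Then $\phi(0,0)=0$, and (ii) holds with the labels as inputs.

\smallskip
\emph{$\beta$-stabilizability.}
Let $x=(z,w)$, so that $\|x\|^2\ge z^2$. If $z\in I_o$, the input $0$ leads to the origin at no cost. If $z\in\Omega$, then $|z|\ge1$, and the input $1/2$ leads to the origin at cost $1/4$. If $z\in I_v$ with $v$ dark, then $z\ge2$, and the input $1$ leads to the origin at cost $1$. In these three cases the input, followed by zeros, is both a day sequence and a night sequence.

If $z\in I_v$ with $v$ a dusk node, the input $2$ followed by zeros is a day sequence, since its cost is $4\le\sigma z^2$. The remaining sequences are the labels along the paths in (D) and (N). Their energy is at most $(1-c)+c/4\le1$, even if they use the heavy edge. Uniformly on $I_v$ we have $z^2=R\lambda(v)+o(R)$. The cost of such a sequence is $R$ times the weight of the path, plus $o(R)$. Its final squared norm is $R$ times the weight of the last node, plus $o(R)$. The inequalities in (D) and (N) are strict and finite in number. So, for large $R$, (N) supplies a night sequence at dusk nodes, and (D) supplies both sequences at phases $0,\dots,N-1$.

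\smallskip
\emph{Proof of (iii).}
Suppose the trajectory has followed a path of the network up to time $j<t$, with each input within $\nu$ of the label of its edge. Then $z(j)=z_v$, where $v$ is $o$ or has the phase of $j$. Since $w(j+1)\ne R$, the input $u(j)$ is within $\nu$ of a label leaving $v$.

This label is not that of a shortcut. At dusk a shortcut would give $u(j)^2>1$, which violates (\ref{itec}). At a dark node, the trajectory left the preceding dusk node with an input of at least $\eta-\nu$. A shortcut needs a further input of at least $1-\nu$ in the same night, which violates (\ref{itec}) by (\ref{block}).

Hence $u(j)$ follows an edge of the network. If this edge is not heavy, then $|u(j)|\le\frac12\sqrt{c/N}+\nu\le\sqrt{c/N}$. If it is heavy, then $u(j)^2>1-2c$ by (\ref{block}). This completes the induction.
\end{proof}

\end{document}
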